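# Hiding the Slice: Optimal Mutual Information Generalization Bounds for Random Subspace Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Nadjahi et al. (2024) bound the generalization error of models trained on a random $d$-dimensional subspace using the mutual information (MI) between the weights and the $n$ training samples, conditioned on the subspace. They argue that this conditioning always tightens the classical MI bound. We show that it loses a factor $\sqrt n$ on standard problems. For regularized empirical risk minimization with a smooth convex objective and nondegenerate signal and noise, the conditioned bounds are at least of order $\sqrt{d/n}$. Without conditioning, the direction of the same minimizer carries only $O(d/n)$ nats about the whole training set. This holds in every ambient dimension, with no added noise or quantization. The generalization error for the 0-1 loss is therefore $O(\sqrt d/n)$, and we construct an example attaining this rate. The proof rests on an exact formula for the law of a minimizer over a random subspace. For nonconvex objectives, the same formula gives a closed-form generalization certificate for unquantized local minimizers.

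## 1. Introduction

Many models with $D$ parameters can be trained on a random subspace, or *slice*, of dimension $d\ll D$ (Li et al., 2018). Nadjahi et al. (2024) used this fact to make information-theoretic generalization bounds computable. They fix the slice, apply an MI bound in $d$ dimensions, and average over slices. This procedure is called *disintegration*. Their bounds decay as $n^{-1/2}$, which they note is slower than the true error in Gaussian mean estimation.

In this paper, we determine how far these bounds can be improved for smooth convex objectives. Once the slice is fixed, exact minimization is deterministic and reveals $d$ real statistics of the data. To an observer who sees the weights but not the slice, the algorithm is randomized. We show that this randomness conceals almost everything about the sample.

The table summarizes our results for the normalized minimizer in Gaussian mean estimation with a nonzero mean, evaluated with a 0-1 loss. Here $d_0\le d\le\min(n^2,D/2)$ for a universal constant $d_0$.

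| Quantity | Value |
|---|---|
| Disintegrated bound (Nadjahi et al., Theorem 4.1) | $+\infty$ |
| Disintegrated individual-sample bound (their Theorem 4.2) | $\asymp\sqrt{d/n}$ |
| Classical bound, without disintegration | $\asymp\sqrt d/n$ |
| Generalization error | $\asymp\sqrt d/n$ |

The separation is not special to this example. Our upper bound, and asymptotically our lower bound on disintegrated information, hold for a class that includes ridge-regularized least squares and logistic regression. The improved bound vanishes whenever $d\ll n^2$, so the slice may have many more parameters than there are samples.

Our main tool expresses the density of the trained model through its norm, its Hessian within the slice, and its gradient outside the slice. The tool needs no convexity. It therefore also bounds the MI of neural networks trained to a local minimum, without an MI estimator or a quantizer.

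## 2. Related Work

**Generalization on random subspaces.** Durrant and Kabán (2013) analyze randomly projected linear classifiers by uniform convergence, with a complexity term of order at least $\sqrt{d/n}$. Lotfi et al. (2022) combine slicing, quantization and PAC-Bayes bounds. Sefidgaran et al. (2025) extend the approach of Nadjahi et al. to conditional MI and lossy auxiliary models. They obtain rates $n^{-1/2}$ for linear losses and $n^{-1/4}$ for generalized linear losses, for arbitrary algorithms. All these works evaluate the complexity term for a fixed projection.

**Fast rates.** Uniform stability gives $O(1/n)$ bounds for regularized minimization with Lipschitz losses (Bousquet and Elisseeff, 2002), but not for the 0-1 loss. Wu et al. (2022) and Zhou et al. (2024) obtain fast information-theoretic rates by adapting the bound to the loss. We instead show that the information itself vanishes.

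**Randomness and privacy.** Rates of order $\sqrt d/n$ are familiar for algorithms that inject Gaussian noise. Blocki et al. (2012) observed that a secret Gaussian projection can itself provide privacy. Chaudhuri et al. (2011) compute the density of a randomly perturbed minimizer by changing variables in its optimality condition. We apply that idea on the Grassmannian, which gives a formula of Kac–Rice type (Azaïs and Wschebor, 2009).

**Bounds for a single predictor.** Blanchard and Fleuret (2007) turn density bounds into guarantees for a single draw, and our certificate uses their argument. Clerico et al. (2025) obtain such a density from the random initialization of gradient descent. Their bound accumulates curvature along the trajectory, whereas ours uses only the endpoint.

**Our work.** To our knowledge, the $O(d/n)$ information bound, the resulting optimal rate and the certificate are new. The generalization bounds of Nadjahi et al. remain valid. What we refute is their comparison with the classical bounds.

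## 3. Preliminaries

Let $S_n=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$. We evaluate models with a loss $\ell:\mathbb R^D\times\mathrm Z\to[0,1]$ that is *scale-invariant*: $\ell(tw,z)=\ell(w,z)$ for $t>0$. Examples are the 0-1 losses of linear classifiers and of ReLU networks without biases. The population and empirical risks are $\mathcal R$ and $\widehat{\mathcal R}_n$. An algorithm with output $W$ has generalization error $\mathrm{gen}=\mathbb E[\mathcal R(W)-\widehat{\mathcal R}_n(W)]$.

Let $2\le d<D$. The matrix $\Theta\in\mathbb R^{D\times d}$ is uniform among matrices with orthonormal columns and is independent of $S_n$. Its range $F$ is the slice. We write $\omega$ for the uniform law on the unit sphere of $\mathbb R^D$. Norms are Euclidean or operator norms, and $\|\cdot\|_{\mathrm{Fr}}$ is the Frobenius norm.

### 3.1. Information-theoretic generalization bounds

Xu and Raginsky (2017) proved that

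$$|\mathrm{gen}|\le\sqrt{\mathsf I(W;S_n)/(2n)}.\tag{1}$$

Write $\mathsf I^\Theta$ for MI computed conditionally on the value of $\Theta$.

**Theorem 3.1** (Nadjahi et al., 2024). *If $W=\Theta W'$, then*

$$|\mathrm{gen}|\le\mathsf B_n:=\frac1n\sum_{i=1}^n\mathbb E\sqrt{\frac{\mathsf I^\Theta(W';Z_i)}2}\le\mathbb E\sqrt{\frac{\mathsf I^\Theta(W';S_n)}{2n}}.$$

Their Appendix A.3 asserts that these bounds never exceed (1). The argument uses the Markov chain $S_n\to W\to(W',\Theta)$, which need not hold because $W$ does not determine $\Theta$. The chain rule gives

$$\mathbb E\,\mathsf I^\Theta(W';S_n)=\mathsf I(W;S_n)+\mathsf I(\Theta;S_n\mid W).$$

We will see that the last term can account for nearly all the information.

### 3.2. Empirical risk minimization on a random subspace

Consider the training objective

$$L(w)=\frac1n\sum_{i=1}^n f(w,Z_i),\qquad f(w,z)=\varphi_z(A_zw)+\frac\lambda2\|w\|^2,$$

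where $A_z$ is a matrix with $D$ columns. Let $W$ minimize $L$ over $F$. The algorithm outputs $V=W/\|W\|$, whose coordinates in the slice are $U=\Theta^\top V$. If $W=0$, it outputs the first column of $\Theta$. Normalizing a nonzero $W$ leaves the risks unchanged and cannot increase $\mathsf B_n$.

**Assumption 3.2.** For some $\kappa\ge1$ and all $z$:

1. The function $\varphi_z$ is convex and $C^4$, and its derivatives of orders $2,3,4$ have norm at most $\kappa$. Also, $\mathbb E\exp(\|\nabla\varphi_Z(0)\|/\kappa)\le2$.
2. $\|A_z\|\le1$ and $\kappa\lambda\ge(d+\|A_z\|_{\mathrm{Fr}}^2)/D$.
3. $\|\mathbb E\nabla f(0,Z)\|\ge1/\kappa$.

For linear prediction, $A_z=x^\top$, and condition 2 allows $\lambda$ to be as small as $d/D$. This corresponds to a constant ridge penalty on the norm-preserving features $\sqrt{D/d}\,\Theta^\top x$. Condition 3 says that there is a signal to learn.

**Example 3.3** (Gaussian mean estimation). Let $Z\sim\mathcal N(\theta,I_D/D)$ with $\|\theta\|=1$. Take $A_z=I_D$, $\varphi_z(w)=-\langle z,w\rangle$ and $\lambda=1$. Then $W=\Theta\Theta^\top\bar Z$, where $\bar Z$ is the sample mean. Assumption 3.2 holds with a universal $\kappa$.

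## 4. Lower Bounds for Disintegrated Mutual Information

Given the slice, each degree of freedom of $U$ costs half a nat.

**Theorem 4.1.**

*(i) Fix $d$, $D$ and a problem satisfying Assumption 3.2. Suppose that $\nabla f(w,Z)$ has nonsingular covariance for every $w$. Then $\liminf_n n\,\mathsf I^\Theta(U;Z_1)\ge(d-1)/2$ for almost every $\Theta$. Consequently,*

$$\liminf_{n\to\infty}\sqrt n\,\mathsf B_n\ge\tfrac12\sqrt{d-1}.$$

*(ii) In Example 3.3, for every $n$ and $\Theta$, we have $\mathsf I^\Theta(U;S_n)=\infty$ and $\mathsf I^\Theta(U;Z_1)\ge(d-1)/(2n)$. Consequently, $\mathsf B_n\ge\frac12\sqrt{(d-1)/n}$.*

The proof is in Appendix A. These are bounds on the exact information, so a better MI estimator cannot improve the rate. They also apply to the rate-distortion bound in Theorem 5.1 of Nadjahi et al., which equals $\mathsf B_n$ when the output lies on the slice.

## 5. Generalization Bounds without Disintegration

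### 5.1. A first bound from the law of the minimizer

In this subsection, $L$ is any $C^2$ function on $\mathbb R^D$. It may depend on $S_n$ but **not on $\Theta$**. For $w\ne0$, write

$$r=\|w\|,\qquad v=w/r,\qquad g=\nabla L(w),\qquad H=\nabla^2L(w).$$

Call $w\in F\setminus\{0\}$ a *regular minimizer* if:

- $\Theta^\top g=0$ and $\Theta^\top H\Theta\succ0$;
- $g\ne0$;
- $w$ is the unique minimizer of $L$ on its ray $\{tw:t>0\}$.

With $\mathrm B$ the beta function, define

$$\Lambda(w,F)=c_{D,d}\left(\frac r{\|g\|}\right)^{d-1}\frac{\det(\Theta^\top H\Theta)}{v^\top Hv},\qquad c_{D,d}=\frac{2\,\mathrm B(\frac12,\frac{D-1}2)}{\mathrm B(\frac d2,\frac{D-d}2)}.\tag{2}$$

Let $\nu_{v,g}$ be the uniform law on the $d$-dimensional subspaces that contain $v$ and are orthogonal to $g$.

**Theorem 5.1.** *Fix $L$. For every Borel $\psi\ge0$ on the sphere,*

$$\mathbb E_\Theta\sum_{w\text{ regular}}\frac{\psi(w/\|w\|)}{\Lambda(w,F)}\le\int\psi\,d\omega.\tag{3}$$

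*If $L$ is strongly convex and $\nabla L(0)\ne0$, its minimizer over $F$ is almost surely regular, and $(V,F)$ has law*

$$\mathbf 1\{\langle v,\nabla L(0)\rangle<0\}\;\Lambda(w,F)\;\nu_{v,g}(dF)\,\omega(dv),\tag{4}$$

*where $w$ minimizes $L$ on the ray through $v$.*

Thus $\log\Lambda$ can replace the code length of a quantized model. Let $\mathrm{kl}$ denote the binary relative entropy.

**Corollary 5.2.** *If an algorithm almost surely outputs the direction $V$ of a regular minimizer, then $\mathsf I(V;S_n)\le\mathbb E\log\Lambda$. Moreover, for $n\ge8$, with probability at least $1-\delta$ over $(S_n,\Theta)$, all regular minimizers satisfy*

$$\mathrm{kl}\big(\widehat{\mathcal R}_n(w)\,\|\,\mathcal R(w)\big)\le\frac{\log\Lambda(w,F)+\log(2\sqrt n/\delta)}n.$$

Computing $\Lambda$ takes one full gradient, $d$ Hessian-vector products and a $d\times d$ determinant, all from one training run. The objective may be any smooth training loss for a neural network, and $\ell$ need not be continuous. For losses that are not scale-invariant, one can round the single scalar $\|w\|$ to a fixed grid of $J$ values. A union bound then adds $\log J$ to the numerator.

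### 5.2. A tighter bound for convex objectives

Corollary 5.2 compares the law of $V$ with the uniform law. Our main result compares it with the law obtained after deleting one sample.

**Theorem 5.3.** *There is a universal $d_0$ with the following property. Under Assumption 3.2, for all $n\ge1$ and $d_0\le d\le D/2$,*

$$\mathsf I(V;S_n)\le C\,\frac dn,$$

*where $C$ depends only on $\kappa$. Hence every scale-invariant loss with values in $[0,1]$ satisfies*

$$|\mathrm{gen}|\le\sqrt{C/2}\;\frac{\sqrt d}n.$$

The proof, in Appendix B.2, varies the weight of one sample by $1/n$. The first-order change of $\log\Lambda$ cancels because (4) has total mass one. The second-order change is $O(d/n^2)$. Summing over the samples gives $O(d/n)$.

Together, Theorems 4.1 and 5.3 show that $\mathsf B_n$ exceeds (1) by a factor $\Omega(\sqrt n)$ on every problem satisfying their hypotheses. The next result shows that the rate in Theorem 5.3 is optimal.

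**Theorem 5.4.** *In Example 3.3, take $\ell(w,z)=\mathbf 1\{\langle w,z-\theta\rangle\le0\}$. If $576\le d\le n^2$, then*

$$\mathrm{gen}\ge\frac{\sqrt d}{24\,n},\qquad \mathsf I(V;S_n)\ge\frac d{288\,n}.$$

For every $w\neq0$, this loss is Bernoulli$(1/2)$ under $\mu$. The gap therefore cannot be closed by using a smaller sub-Gaussian constant in Theorem 3.1.

### 5.3. Applications

**Logistic regression.** Let $\|x\|\le1$ and $y\in\{\pm1\}$, with $\|\mathbb E[yx]\|\ge b>0$ and $\lambda\ge\lambda_0d/D$. Theorem 5.3 bounds the generalization error for the 0-1 loss by $C(b,\lambda_0)\sqrt d/n$. No margin or low-noise condition is needed. If $x$ has a density, Theorem 4.1(i) applies too. Theorem 5.3 also covers a softmax layer trained on frozen, bounded features.

**Gaussian mean estimation.** Data processing gives $\mathsf I^\Theta(U;Z_1)\le\frac d2\log\frac n{n-1}$. With Theorems 4.1, 5.3 and 5.4, this establishes the table in Section 1.

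In this example, $\Lambda=c_{D,d}\cot^{d-1}\vartheta$, where $\vartheta$ is the angle between $V$ and $\bar Z$. Since $\cos^2\vartheta\sim\mathrm{Beta}(\frac d2,\frac{D-d}2)$,

$$\lim_{D\to\infty}\mathbb E\log\Lambda=\log\frac{2\Gamma(1/2)}{\Gamma(d/2)}+\frac{d-1}2\,\frac{\Gamma'(d/2)}{\Gamma(d/2)}=\frac d2+O(1).$$

The certificate thus charges half a nat per parameter for the exact minimizer. The closed-form quantization bound of Nadjahi et al. charges $\log(2M\sqrt{dn})$ nats per parameter, where $M$ bounds the norm.

If the mean is $\theta=0$ instead, then $V$ is uniform and $\mathsf I(V;S_n)=\mathbb E\log\Lambda$. So the information bound in Corollary 5.2 can be an equality, and condition 3 cannot be dropped from Theorem 5.3.

## 6. Conclusion

A random slice both restricts the model and randomizes it. Disintegration keeps only the first effect. For smooth convex objectives with a signal, keeping both improves the rate from $\sqrt{d/n}$ to the optimal $\sqrt d/n$. For nonconvex objectives, we proved a computable certificate but not the fast rate, and we have not evaluated the certificate numerically. Extending the analysis to approximate stationary points, and to sparse or Kronecker projectors, remains open.

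## A. Postponed Proofs for Section 4

We use the Donsker–Varadhan formula $\mathrm{KL}(P\|Q)=\sup_h\{\int h\,dP-\log\int e^h\,dQ\}$, where $h$ ranges over bounded measurable functions.

### A.1. Proof of Theorem 4.1(i)

Fix $\Theta$, and let $w_*$ minimize $\mathbb Ef(\cdot,Z)$ over $F$. By condition 3, $w_*\ne0$ for almost every $\Theta$. Strong convexity gives

$$\|W-w_*\|\le\|\Theta^\top\nabla L(w_*)\|/\lambda=O_P(n^{-1/2}).$$

Expand $\Theta^\top\nabla L(W)=0$ around $w_*$. The bound on third derivatives and the law of large numbers give

$$\sqrt n\,\Theta^\top(W-w_*)=-\big(\Theta^\top\mathbb E\nabla^2f(w_*,Z)\,\Theta\big)^{-1}\frac1{\sqrt n}\sum_i\Theta^\top\nabla f(w_*,Z_i)+o_P(1).$$

The summands are centered and have nonsingular covariance. The normalization map has a derivative of rank $d-1$ at $\Theta^\top w_*$. By the delta method, some affine function $Y_n\in\mathbb R^{d-1}$ of $U$ satisfies

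$$Y_n=n^{-1/2}\sum_i\chi(Z_i)+o_P(1),\qquad\mathbb E\chi=0,\quad\mathbb E\chi\chi^\top=I_{d-1}.$$

Take a bounded continuous $\psi:\mathbb R^{d-1}\to\mathbb R^{d-1}$ and a bounded centered $\tilde\chi:\mathrm Z\to\mathbb R^{d-1}$. Set $h_i=n^{-1/2}\langle\psi(Y_n),\tilde\chi(Z_i)\rangle$. This has mean zero under the product of the laws of $U$ and $Z_i$. For large $n$, the test function $\log(1+h_i)$ gives

$$n\,\mathsf I^\Theta(U;Z_1)\ge\sum_i\mathbb E\log(1+h_i)=\mathbb E\sum_ih_i-\frac12\mathbb E\sum_ih_i^2+O(n^{-1/2}).$$

The pair $(Y_n,n^{-1/2}\sum_i\tilde\chi(Z_i))$ converges in law to a Gaussian pair $(Y,\tilde Y)$ with the covariance of $(\chi,\tilde\chi)$. Its second component is bounded in $L^2$, and hence uniformly integrable. The right-hand side therefore converges to

$$\mathbb E\langle\psi(Y),\tilde Y\rangle-\tfrac12\mathbb E\big[\psi(Y)^\top\mathrm{Cov}(\tilde\chi)\,\psi(Y)\big].$$

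Let $\tilde\chi\to\chi$ and then $\psi\to\mathrm{id}$, both in $L^2$. The limit is $(d-1)/2$. Fatou's lemma gives the claim about $\mathsf B_n$. ∎

### A.2. Proof of Theorem 4.1(ii)

Fix $\Theta$. Since $U$ is a function of $S_n$ with a nonatomic law, $\mathsf I^\Theta(U;S_n)=\infty$. Define

$$\xi_i=\sqrt D\,\Theta^\top(Z_i-\theta),\qquad\xi=n^{-1/2}\sum_i\xi_i,\qquad m=\sqrt{nD}\,\Theta^\top\theta,\qquad Y=m+\xi.$$

The vectors $\xi_i$ and $\xi$ are standard Gaussian in $\mathbb R^d$, and $U=Y/\|Y\|$. A law with mean $a$ has relative entropy at least $\|a\|^2/2$ from the standard Gaussian. Since $\mathbb E[\xi_1\mid\xi]=\xi/\sqrt n$,

$$\mathsf I^\Theta(U;Z_1)\ge\frac12\mathbb E\big\|\mathbb E[\xi_1\mid U]\big\|^2=\frac1{2n}\mathbb E\big\|\mathbb E[\xi\mid U]\big\|^2=\frac{d-\mathbb E\,\mathrm{Var}(\|Y\|\mid U)}{2n}.$$

Given $U$, the density of $\|Y\|$ is proportional to $\rho^{d-1}e^{-(\rho-\langle m,U\rangle)^2/2}$ on $\rho>0$. This density is 1-strongly log-concave, so its variance is at most 1 by the Brascamp–Lieb inequality. ∎

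## B. Postponed Proofs for Section 5

### B.1. Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* Let

$$\Sigma=\{w\ne0:\ \langle v,g\rangle=0,\ v^\top Hv>0,\ g\ne0\}.$$

By the implicit function theorem, $\Sigma$ is a $C^1$ hypersurface on which $w\mapsto v$ is a local diffeomorphism to the sphere. The set

$$\mathcal M=\{(w,F):\ w\in\Sigma,\ w\in F,\ F\perp g\}$$

is a $C^1$ fiber bundle over $\Sigma$. Its dimension is $(D-1)+(d-1)(D-d-1)=d(D-d)$, which is the dimension of the Grassmannian. Equip it with the measure given locally by $\nu_{v,g}(dF)\,\omega(dv)$. We compute the Jacobian of $(w,F)\mapsto F$.

Decompose $F=\mathbb Rv\oplus T$ and $F^\perp=\mathbb Rg\oplus N$ orthogonally. A tangent vector to the Grassmannian is a linear map $\dot F:F\to F^\perp$. Differentiating the constraints $v\in F$ and $F\perp g$ gives

$$\dot Fv=P_{F^\perp}\dot v,\qquad\Big\langle\dot Fe,\frac g{\|g\|}\Big\rangle=-\frac{\langle e,H\dot w\rangle}{\|g\|}\quad(e\in T),$$

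where $P$ denotes orthogonal projection. The remaining block $P_N\dot F|_T$ is free and describes motion along the fiber.

Thus $(P_{F^\perp}\dot v,\ P_N\dot F|_T,\ P_T\dot v)$ are coordinates on the tangent space of $\mathcal M$. Their volume element is that of our measure, up to a constant depending only on $(D,d)$. The first two coordinates are themselves blocks of $\dot F$. The Jacobian matrix is therefore block triangular, and only the directions $\dot v\in T$ remain to be examined.

For such $\dot v$, differentiating $\langle v,g\rangle=0$ gives $\langle v,H\dot w\rangle=0$. Since $\dot w=r\dot v+\dot rv$,

$$\dot w=r\Big(\dot v-\frac{v^\top H\dot v}{v^\top Hv}\,v\Big).$$

The last diagonal block is thus $-r/\|g\|$ times the Schur complement of $v^\top Hv$ in $H|_F$. The absolute value of its determinant is $(r/\|g\|)^{d-1}|\det H|_F|/(v^\top Hv)$. By the area formula, for Borel $\Psi\ge0$,

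$$\mathbb E\sum_{w:(w,F)\in\mathcal M}\Psi(w,F)=\int_{\mathcal M}\Psi\,|\Lambda|\;d\nu_{v,g}\,d\omega,\tag{5}$$

where the constant in $\Lambda$ depends only on $(D,d)$ and is identified below.

Take $\Psi=\psi(v)/\Lambda$ on regular minimizers and zero elsewhere. Each ray has at most one point that is its unique minimizer, so (3) follows.

Now suppose $L$ is strongly convex and $\nabla L(0)\ne0$. Almost surely, $\Theta^\top\nabla L(0)\ne0$ and $F$ misses the global minimizer. The minimizer over $F$ is then regular and is the only term of the sum in (5). Moreover, $\Sigma$ meets each ray with $\langle v,\nabla L(0)\rangle<0$ exactly once, except the ray through the global minimizer, and it meets no other ray. This proves (4).

To identify the constant $c$, take $L(w)=\|w-z\|^2/2$ with $z\ne0$. Then $\Lambda=c\cot^{d-1}\vartheta$, where $\vartheta$ is the angle between $v$ and $z$. Since (4) has mass one,

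$$c\int_0^{\pi/2}\cos^{d-1}\vartheta\,\sin^{D-d-1}\vartheta\,d\vartheta=\int_0^\pi\sin^{D-2}\vartheta\,d\vartheta.$$

Hence $c=c_{D,d}$. ∎

**Lemma B.1.** *Let $Q$ be a probability measure and $Y>0$ a random variable. If $\mathbb E[\psi(V)Y]\le\int\psi\,dQ$ for all Borel $\psi\ge0$, then $\mathrm{KL}(P_V\|Q)\le\mathbb E\log(1/Y)$.*

*Proof.* Taking $\psi=1$ gives $\mathbb EY\le1$, so $\mathbb E\log Y$ is well defined. For bounded $h$, Jensen's inequality gives $\mathbb Eh(V)+\mathbb E\log Y\le\log\int e^h\,dQ$. The Donsker–Varadhan formula completes the proof. ∎

*Proof of Corollary 5.2.* Condition on $S_n$ and apply Lemma B.1 with $Y=1/\Lambda$ and $Q=\omega$. Its hypothesis follows from (3). Hence

$$\mathsf I(V;S_n)\le\mathbb E\,\mathrm{KL}(P_{V|S_n}\|\omega)\le\mathbb E\log\Lambda.$$

Next, let $\psi(v)=\exp\{n\,\mathrm{kl}(\widehat{\mathcal R}_n(v)\|\mathcal R(v))\}$. For fixed $v$ and $n\ge8$, Maurer (2004) proves $\mathbb E\psi(v)\le2\sqrt n$. The sum in (3) therefore has expectation at most $2\sqrt n$ over $(S_n,\Theta)$. By Markov's inequality, with probability at least $1-\delta$, each of its terms is at most $2\sqrt n/\delta$. Taking logarithms gives the claim. ∎

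### B.2. Proof of Theorem 5.3

**Notation.** Constants $C$ depend only on $\kappa$, and exponents $k$ are universal. Both may change between lines. Write $A_i,\varphi_i$ for $A_{Z_i},\varphi_{Z_i}$, and set

$$s=\sqrt{d/D},\qquad y_i=A_i^\top\nabla\varphi_i(0),\qquad\bar y=\frac1n\sum_iy_i=\nabla L(0),$$

$$M_i=1+\frac{\|A_i\Theta\|}{\sqrt\lambda}+\|\nabla\varphi_i(0)\|.$$

The quantities $r,v,g,H,\Lambda$ are evaluated at the minimizer $W$. If $\bar y=0$, then $V\sim\omega$ and we set $\Lambda=1$. On the event $\Omega=\{\|\bar y\|\ge1/(2\kappa)\}$, define

$$X=M_1+\frac1n\sum_iM_i^4+\frac{\|\Theta^\top y_1\|}s+\frac{\lambda r}s+\frac s{\lambda r}+\frac1{\|g\|}.$$

This variable depends on $\Theta$ only through $F$.

**Lemma B.2.** *We have $\mathbb P(\Omega^c)\le Cn^{-4}$ and $\mathbb E(\log_+\Lambda)^2\le Cd^2$. For each integer $1\le j\le d/6$, we have $\mathbb E[\mathbf 1_\Omega X^j]\le C_j$, where $C_j$ depends only on $j$ and $\kappa$.*

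*Proof.* Project $\bar y$ onto the direction of its mean. The eighth central moment of this projection is $O(n^{-4})$. Condition 3 and Markov's inequality give the first claim.

Since $\Gamma(x+\frac12)/\Gamma(x)\asymp\sqrt x$ for $x\ge\frac12$, we have $c_{D,i+1}/c_{D,i}\asymp\sqrt{(D-i)/i}$ for $1\le i\le D-2$. Also $c_{D,1}=2$. Hence

$$c_{D,d}\le(C/s)^{d-1},\qquad c_{D,d}/c_{D,d+j}\le(Cs)^j\quad(j\le d/2).$$

We control $1/\|g\|$ by comparing slices of dimensions $d$ and $d+j$. Fix $S_n$ with $\bar y\ne0$. For each $v$, couple the two laws $\nu_{v,g}$ so that the subspaces are nested, $F\subset F'$. Since $H\succeq\lambda I$, its Schur complements obey the same bound, and so $\det H|_{F'}\ge\lambda^j\det H|_F$. The measure (4) has mass one in dimension $d+j$. Therefore

$$\mathbb E\Big[\Big(\frac{\lambda r}{s\|g\|}\Big)^j\,\Big|\,S_n\Big]\le\frac{c_{D,d}}{s^j\,c_{D,d+j}}\le C^j\qquad(j\le d/2).\tag{6}$$

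Next we bound $M_i$. Realize $\Theta$ as the polar factor of a standard Gaussian $D\times d$ matrix $G$. Then $\mathbb E[G\mid\Theta]=\gamma\Theta$, where $\gamma$ is the mean singular value of $G$, and $\gamma\ge\sqrt D-\sqrt d\ge\sqrt D/4$. Jensen's inequality, Chevet's bound $\mathbb E\|AG\|\le\|A\|_{\mathrm{Fr}}+\sqrt d\|A\|$ and Gaussian concentration give

$$\big(\mathbb E\|A\Theta\|^j\big)^{1/j}\le C_j\big(\|A\|_{\mathrm{Fr}}+\sqrt d\,\|A\|\big)/\sqrt D.$$

By conditions 1 and 2, $\mathbb EM_i^j\le C_j$ for every $j$.

For fixed $y\ne0$, the ratio $\|\Theta^\top y\|^2/\|y\|^2$ has law $\mathrm{Beta}(\frac d2,\frac{D-d}2)$. Thus the $j$th moment of $\|\Theta^\top y\|/(s\|y\|)$ is at most $C_{|j|}$ whenever $|j|\le d/2$.

At every point, the Hessian of $L$ restricted to $F$ lies between $\lambda I$ and $\lambda\beta I$, where $\beta=1+\frac\kappa n\sum_iM_i^2$. It follows that

$$\|\Theta^\top\bar y\|/\beta\le\lambda r\le\|\Theta^\top\bar y\|,\qquad\frac1{\|g\|}\le\frac{\lambda r}{s\|g\|}\cdot\beta\cdot\frac s{\|\Theta^\top\bar y\|}.$$

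Hölder's inequality now gives the moment bound for $X$. Finally, (2) implies $\Lambda\le\big(C\beta\lambda r/(s\|g\|)\big)^{d-1}$ whenever $\bar y\neq0$. With (6), this gives $\mathbb E(\log_+\Lambda)^2\le Cd^2$. ∎

**Reweighting one sample.** For $|t|\le1/n$, let

$$L_t(w)=L(w)+t\,\varphi_1(A_1w).$$

Each $L_t$ is $\lambda$-strongly convex, and $L_{-1/n}$ does not depend on $Z_1$. Keep $v$ fixed, let $r_t$ minimize $\rho\mapsto L_t(\rho v)$ over $\mathbb R$, and define

$$g_t=\nabla L_t(r_tv),\qquad b_t=\frac{g_t}{\|g_t\|},\qquad O_t=I-\frac{(b_0+b_t)(b_0+b_t)^\top}{1+\langle b_0,b_t\rangle}.$$

The reflection $O_t$ fixes $v$ and sends $b_0$ to $-b_t$. Given $S_n$ and $v$, it does not depend on $F$. It therefore maps $\nu_{v,g}$ to $\nu_{v,g_t}$. Let $\Lambda_t$ be the quantity (2) for $L_t$, evaluated at $(r_tv,O_tF)$. Since $O_0F=F$, we have $\Lambda_0=\Lambda$.

**Lemma B.3.** *There are $C_1=C_1(\kappa)$ and a universal integer $k_1$ with the following property. On $\mathcal G=\Omega\cap\{C_1X^{k_1}\le n\}$, for all $|t|\le1/n$, the objects above are well defined, $r_t>0$, and*

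$$\Big|\frac{d^2}{dt^2}\log\Lambda_t\Big|\le C\,d\,X^{k_1}.$$

*Proof.* Say that a function of $t$ has *size* $m$ if it and its first two derivatives have norm at most $CX^km$. Sizes multiply under products. Since $s^2\le\kappa\lambda$ and $s\le1$,

$$\sqrt\lambda\,r\le\sqrt\kappa\,X,\qquad\lambda r\le X.\tag{7}$$

*The radius.* Let $p(t,\rho)=L_t(\rho v)$, so that $p_{\rho\rho}\ge\lambda$. Note that $\|A_iv\|\le\sqrt\lambda M_i$. For $0\le\rho\le2r$,

$$|p_{t\rho}|\le\|\Theta^\top y_1\|+\kappa\rho\|A_1v\|^2\le CX^2\lambda r,\qquad|p_{t\rho\rho}|\le CX^2\lambda,$$

$$|p_{\rho\rho\rho}|\le CX\lambda^{3/2}\le CX^2\lambda/r.$$

Strong convexity gives $|r_t-r|\le|p_\rho(t,r)|/\lambda\le CX^2r/n$. On $\mathcal G$, this is at most $r/2$. Implicit differentiation yields

$$r_t'=-\frac{p_{t\rho}}{p_{\rho\rho}},\qquad r_t''=-\frac{2p_{t\rho\rho}\,r_t'+p_{\rho\rho\rho}\,(r_t')^2}{p_{\rho\rho}}.$$

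Hence $r_t$ has size $r$.

*The gradient.* By (7), $u_i(t)=r_tA_iv$ has size $M_i$. By the chain rule and condition 1, both $\nabla\varphi_i(u_i)$ and $\nabla^2\varphi_i(u_i)$ have size $M_i^2$. With weights $q_i(t)=1/n+t\mathbf 1\{i=1\}$,

$$g_t=\sum_iq_i\,A_i^\top\nabla\varphi_i(u_i)+\lambda r_tv.$$

Because $X$ bounds $M_1$ and $\frac1n\sum_iM_i^4$, a $q$-weighted sum of terms of size $mM_i^4$ has size $m$. Using $\|A_i\|\le1$, $\|A_i\Theta\|\le\sqrt\lambda M_i$ and (7), we find that $g_t$ has size $1$ and $\Theta^\top g_t$ has size $\sqrt\lambda$.

Since $\|g\|\ge1/X$, enlarging $C_1$ and $k_1$ ensures $\|g_t-g\|\le\|g\|/2$ on $\mathcal G$. Then $g_t\ne0$ and $\langle b_0,b_t\rangle\ge0$. Moreover, $b_t$ has size $1$ and $\Theta^\top b_t$ has size $\sqrt\lambda$.

*The Hessian.* Since $\Theta^\top b_0=0$,

$$\Theta_t:=O_t\Theta=\Theta-\frac{b_0+b_t}{1+\langle b_0,b_t\rangle}\,(\Theta^\top b_t)^\top.$$

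So $A_i\Theta_t$ has size $\sqrt\lambda M_i$. The matrix

$$K_t:=\frac1\lambda\,\Theta_t^\top\nabla^2L_t(r_tv)\,\Theta_t=I_d+\frac1\lambda\sum_iq_i\,(A_i\Theta_t)^\top\nabla^2\varphi_i(u_i)\,(A_i\Theta_t)$$

therefore has size $1$, and $K_t\succeq I_d$. Likewise, $h_t=v^\top\nabla^2L_t(r_tv)v/\lambda$ has size $1$, and $h_t\ge1$. Now

$$\log\Lambda_t=\text{const}+(d-1)\big(\log r_t-\log\|g_t\|\big)+\log\det K_t-\log h_t.$$

The second derivatives of $\log r_t$, $\log\|g_t\|$ and $\log h_t$ are at most $CX^k$ in absolute value. Also,

$$|(\log\det K_t)''|\le d\big(\|K_t''\|+\|K_t'\|^2\big)\le CdX^k.$$

Enlarging $k_1$ once more proves the lemma. ∎

*Proof of Theorem 5.3.* Take $d_0=24k_1$. Lemma B.2 with $j=4k_1$ and Markov's inequality give $\mathbb P(\mathcal G^c)\le Cn^{-4}$.

Use the subscripts $\pm$ for $t=\pm1/n$. Given $S_n$, let $P_t$ be the law of the output when the objective is $L_t$. Apply (4) to both $L$ and $L_t$, and recall that $O_t$ maps $\nu_{v,g}$ to $\nu_{v,g_t}$. For every $\psi\ge0$, this gives

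$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\psi(V)\,\frac{\Lambda_t}{\Lambda}\,\Big|\,S_n\Big]\le\int\psi\,dP_t.\tag{8}$$

Set $\eta=1/(2n^2)$ and $Q=(1-\eta)P_-+\eta\,\omega$. The measure $Q$ depends only on $Z_2,\dots,Z_n$. Define

$$Y=(1-\eta)\Lambda_-/\Lambda\ \text{ on }\mathcal G,\qquad Y=\eta/\Lambda\ \text{ on }\mathcal G^c.$$

By (8) and (3), Lemma B.1 applies conditionally on $S_n$. Therefore

$$\begin{aligned}\mathsf I(V;Z_1\mid Z_2,\dots,Z_n)&\le\mathbb E\,\mathrm{KL}(P_0\|Q)\\&\le2\eta+\mathbb E\Big[\mathbf 1_{\mathcal G}\log\frac\Lambda{\Lambda_-}\Big]+\mathbb E\Big[\mathbf 1_{\mathcal G^c}\Big(\log_+\Lambda+\log\frac1\eta\Big)\Big].\end{aligned}$$

The last term is at most $Cd/n^2$, by Cauchy–Schwarz and Lemma B.2.

For the middle term, Lemma B.3 bounds the second difference of $\log\Lambda_t$. On $\mathcal G$,

$$\log\frac\Lambda{\Lambda_-}\le\log\frac{\Lambda_+}\Lambda+\frac{CdX^{k_1}}{n^2}\le\frac{\Lambda_+}\Lambda-1+\frac{CdX^{k_1}}{n^2}.$$

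By (8) with $\psi=1$ and Lemma B.2, the middle term is at most $\mathbb P(\mathcal G^c)+Cd/n^2$. The conditional information is thus at most $Cd/n^2$.

By symmetry, the same holds for each sample. The chain rule and the independence of the samples give, as in Raginsky et al. (2016),

$$\mathsf I(V;S_n)=\sum_i\mathsf I(V;Z_i\mid Z_1,\dots,Z_{i-1})\le\sum_i\mathsf I\big(V;Z_i\mid(Z_j)_{j\ne i}\big)\le\frac{Cd}n.$$

The generalization bound follows from (1). ∎

### B.3. Proof of Theorem 5.4

We use the notation of Appendix A.2 and first condition on $\Theta$. The population risk is $1/2$. Write $\xi_1=\xi/\sqrt n+\sqrt{1-1/n}\;\xi'$, where $\xi'$ is standard Gaussian and independent of $\xi$. With $\Phi$ the standard normal distribution function, the conditional generalization error is

$$\mathbb P(\langle U,\xi_1\rangle>0)-\tfrac12=\mathbb Eh(\zeta),\qquad\zeta=\langle U,\xi\rangle,\quad h(x)=\Phi\big(x/\sqrt{n-1}\big)-\tfrac12.$$

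Gaussian integration by parts and Jensen's inequality give

$$\mathbb E\zeta=(d-1)\,\mathbb E\|Y\|^{-1}\ge\frac{d-1}{\sqrt{\|m\|^2+d}}.$$

The gradient of $\zeta$ with respect to $\xi$ is $U+(I-UU^\top)\xi/\|Y\|$. Anderson's inequality gives $\mathbb E\|Y\|^{-4}\le\mathbb E\|\xi\|^{-4}$. By the Gaussian Poincaré inequality and Cauchy–Schwarz,

$$\mathrm{Var}\,\zeta\le1+\mathbb E\frac{\|\xi\|^2}{\|Y\|^2}\le1+\sqrt{\frac{d(d+2)}{(d-2)(d-4)}}\le3.$$

Since $|h''|\le1/(4(n-1))$, Taylor's theorem gives $\mathbb Eh(\zeta)\ge h(\mathbb E\zeta)-1/n$.

Now average over $\Theta$. We have $\mathbb E\|m\|^2=nd$, so $\|m\|^2\le2nd$ with probability at least $1/2$. On that event, $\mathbb E[\zeta\mid\Theta]\ge\frac12\sqrt{d/n}$, and elsewhere it is nonnegative. Using $\Phi(x)-\frac12\ge x/3$ on $[0,1]$, together with $576\le d\le n^2$, we obtain

$$\mathrm{gen}\ge\frac12\Big(\Phi\Big(\frac{\sqrt d}{2n}\Big)-\frac12\Big)-\frac1n\ge\frac{\sqrt d}{12n}-\frac1n\ge\frac{\sqrt d}{24n}.$$

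Finally, (1) gives $\mathsf I(V;S_n)\ge2n\,\mathrm{gen}^2\ge d/(288n)$. ∎
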